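\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Approximate Network Identification from Polylogarithmically Many Steady-States: Odd Monotone Couplings of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One steady-state can determine the graph of a passive network on $n$ agents, but only if each output is read with order $n$ bits or more. We show that an accurate model of the network's behavior is exponentially cheaper than its graph. We allow any graph and a different unknown coupling function on every edge, each odd, monotone and of polynomial growth on a bounded operating range. A randomized adaptive algorithm uses $(\e^{-1}\log(n/\eta))^{O(1)}$ set-point experiments, read with inverse-polynomial accuracy. In polynomial time, it returns a sparse passive network whose coupling potential matches the true one throughout the range, up to a factor $1\pm\e$ and an additive $\eta$. For incrementally output-strictly passive agents, this model approximates the response from rest to every input that keeps both networks in the range. For smooth networks with bounded slope ratios, constant inputs can replace the set-points. Lastly, for a common known coupling function and $O(\log n)$-bit readings, we show that polylogarithmically many experiments give a global multiplicative model exactly when its potential satisfies a doubling condition.
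\end{abstract}

\section{Introduction}
A standard way to learn how the agents of a multi-agent system interact is to perturb the system, wait until it settles, and record its steady-state. Each such experiment is slow and has limited precision. A basic question in network identification is therefore how many experiments are needed before one can predict the outcome of all the others.

Sharf and Zelazo \cite{SZ18} used the passivity and network optimization framework of \cite{BZA} to show that one random constant input distinguishes all unweighted graphs, when the nonlinear agents and controllers are known. Reconstruction uses a look-up table of exponential size or, for linear systems, an input with exponentially large entries. High precision is unavoidable here: if $T$ experiments return $b$ bits per agent, then distinguishing $2^{\binom n2}$ graphs requires $Tb\ge (n-1)/2$. Their later method \cite{SZ19} linearizes the steady-state equation, and finds the weights of known coupling functions from about $n$ experiments. Fewer experiments can be used for sparse networks \cite{Timme}. Identifiability theory for nonlinear networks \cite{VH,VaH} addresses a different resource, namely which nodes to excite and measure.

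For linear networks, approximation is known to be cheaper. Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{JLM} recover a spectral approximation of a Laplacian from polylogarithmically many products with it, or with its pseudoinverse. This is the closest result to ours. For a general linear family of matrices of dimension $d$, about $\sqrt d$ products suffice for approximation in the Frobenius norm \cite{Amsel}. Sparse approximations of Laplacians \cite{ST} and of nonlinear potentials \cite{ABKS,JLLS} are also known, but these constructions take the full list of edges as input. We are not aware of an earlier method that learns a dense network with unknown nonlinear couplings, to multiplicative accuracy, from $o(n/\log n)$ experiments with $O(\log n)$-bit readings.

We give such a method, with a polylogarithmic number of experiments. The main results are the following.
\begin{itemize}
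\item[i)] From polylogarithmically many products with an unknown Laplacian, we compute one sparse graph that approximates its potential for \emph{all} even convex edge costs of a given growth degree, up to a factor $1\pm\e$ and an inverse-polynomial additive term (Theorem \ref{thm.core}).
\item[ii)] For any network with unknown, heterogeneous, odd and monotone couplings of polynomial growth, we construct a sparse passive model on a bounded operating range from polylogarithmically many set-point experiments (Theorem \ref{thm.main}). No model of the agents is used. For incrementally strictly passive agents, we bound its prediction error (Corollary \ref{cor.predict}).
\item[iii)] For smooth networks with bounded slope ratios, we obtain the same model using only constant inputs (Theorem \ref{thm.open}).
\item[iv)] For connected unweighted graphs with a common known coupling and $O(\log n)$-bit readings, we prove a dichotomy. A global multiplicative model costs $(\log n)^{O(1)}$ experiments if the edge potential is doubling, and $\Omega(n/\log n)$ otherwise (Theorem \ref{thm.dich}).
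\end{itemize}
The graph of the model is in general not the true graph, and by the count above it cannot be.

Section \ref{sec.back} describes the networks and the experiments, and Section \ref{sec.prob} states the problem. Section \ref{sec.core} develops the main tool, which Section \ref{sec.ident} applies to nonlinear networks. Section \ref{sec.case} works through a neural network model. Three lemmas are proved in the appendix.

\paragraph*{Notations}
Throughout, $\V=\{1,\dots,n\}$ with $n\ge3$, and $0<\e,\eta\le1/2$. A \emph{weight matrix} is a symmetric nonnegative matrix with zero diagonal, and its \emph{edges} are the pairs with positive weight. Its Laplacian is $L_A=\mathrm{diag}(A\one)-A$. We let $J=\one\one^T-I$, and $\one_S$ is the indicator vector of $S\subseteq\V$. The symbols $\le$ and $|\cdot|$ act entrywise. The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. A partition \emph{separates} $i$ and $j$ if they lie in different cells. The letter $C$ denotes constants that depend only on the growth degree ($p$ or $q$ below), and may change from line to line.

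\section{Passive Networks and\\ Steady-State Experiments}\label{sec.back}

\subsection{The Closed-Loop and Its Potential}
We consider diffusively-coupled networks of the form
\begin{align}\label{eq.sys}
\dot x_i=f_i(x_i)-\sum_{j\ne i}g_{ij}(y_i-y_j)+w_i,\quad y_i=h_i(x_i),
\end{align}
where $w$ is the exogenous input, and $g_{ij}\equiv0$ if $\{i,j\}$ is not an edge. The following assumption is in force throughout.
\begin{assump}\label{as.passive}
The functions $f_i,h_i,g_{ij}$ are locally Lipschitz. Each $f_i$ is nonincreasing, each $h_i$ is strictly increasing with range containing $[-\frac12,\frac12]$, and each $g_{ij}=g_{ji}$ is odd and nondecreasing.
\end{assump}
The agents are then passive with respect to each of their equilibria, with inverse steady-state relations $k_i^{-1}=-f_i\circ h_i^{-1}$. Define the convex \emph{coupling potential}
\[
\Phi(y)=\sum_{i<j}\Gamma_{ij}(y_i-y_j),\qquad \Gamma_{ij}(z)=\int_0^zg_{ij}(s)\,ds .
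\]
A constant pair $(\mathrm w,\mathrm y)$ is a steady-state of \eqref{eq.sys} if and only if
\begin{align}\label{eq.ss}
k^{-1}(\mathrm y)+\nabla\Phi(\mathrm y)=\mathrm w .
\end{align}
This is the optimality condition of the optimal potential problem of \cite{BZA}. The interconnection enters both \eqref{eq.sys} and \eqref{eq.ss} only through $\Phi$.

\subsection{Two Kinds of Experiments}
An experiment produces one solution of \eqref{eq.ss}. In a \emph{constant-input experiment} we choose $\mathrm w$ and read $\mathrm y$, as in \cite{SZ18}. In a \emph{set-point experiment} we choose $\mathrm y=\mathrm r$ and read $\mathrm w$. By the usual passivity argument, the latter takes a single run with local, model-free controllers.

\begin{prop}\label{prop.pi}
Let $\mathrm r\in[-\frac12,\frac12]^n$, and apply $w=v+\mathrm r-y$ with $\dot v=\mathrm r-y$. Then $y\to\mathrm r$ and $w\to\mathrm w=k^{-1}(\mathrm r)+\nabla\Phi(\mathrm r)$ from any initial condition.
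\end{prop}
\begin{proof}
Let $\mathrm x_i=h_i^{-1}(\mathrm r_i)$. The function
\[
\sum_i\int_{\mathrm x_i}^{x_i}(h_i(s)-\mathrm r_i)\,ds+\tfrac12\|v-\mathrm w\|^2
\]
is positive definite and radially unbounded. Its derivative is
\[
(y-\mathrm r)^T\big(f(x)-f(\mathrm x)-\nabla\Phi(y)+\nabla\Phi(\mathrm r)\big)-\|y-\mathrm r\|^2,
\]
which is at most $-\|y-\mathrm r\|^2$. A solution with $y\equiv\mathrm r$ has $\dot x=0$, and hence $v=\mathrm w$. LaSalle's principle gives the claim.
\end{proof}

An experiment has \emph{accuracy $\tau$} if each reading is within $\tau$ of its steady-state value. The errors may be adversarial, so they cover quantization and early termination.

\section{Motivation and Problem Formulation}\label{sec.prob}
We normalize the operating range to
\[
\Y=\{y\in\R^n:\ |y_i-y_j|\le1\text{ for all }i,j\}.
\]
\begin{assump}\label{as.growth}
There are a known integer $q\ge1$ and a known $\kappa\ge1$ such that, for all $i\neq j$, we have $g_{ij}(1)\le1$ and
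\[
g_{ij}(z')\le\kappa\,(z'/z)^q\,g_{ij}(z)\qquad\text{for }0<z\le z'\le1 .
\]
\end{assump}
This is what we mean by polynomial growth. It holds for saturations of any steepness, for sector-bounded functions, for quadratic drag and cubic springs, and for their nonnegative combinations. There is no parametric model, no bound on the degrees, and no lower bound on the strength of an edge.

\begin{defn}
An \emph{$(\e,\eta)$-surrogate} of \eqref{eq.sys} is a family of odd, nondecreasing, Lipschitz couplings $\tilde g_{ij}=\tilde g_{ji}$ whose potential satisfies
\begin{align}\label{eq.sur}
|\tilde\Phi(y)-\Phi(y)|\le\e\Phi(y)+\eta\qquad\text{for all }y\in\Y.
\end{align}
\end{defn}
\begin{prob}\label{prob.main}
Under Assumptions \ref{as.passive} and \ref{as.growth}, find an $(\e,\eta)$-surrogate from few experiments of limited accuracy, without knowing $f_i$, $h_i$ or $g_{ij}$.
\end{prob}

The number of experiments will depend on $\eta$ only through $\log(1/\eta)$, so the error is essentially multiplicative. This matters, since a weak link between two dense clusters carries a tiny part of the total weight but can govern the response. Known results on quadratic potentials do not solve Problem \ref{prob.main}, even for a common known coupling.

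\begin{exam}
Take a path with unit weights, and join its ends by an edge of weight $n^{-2}$. This changes the Laplacian quadratic form by a factor of at most $1+1/n$, so a spectral approximation may omit the new edge. Now give the edges the cost $z^4$, and let $y_i=i/(n-1)$. The path contributes $(n-1)^{-3}$, and the omitted edge contributes $n^{-2}$, which is almost the entire potential.
\end{exam}

\section{Learning One Graph for All Convex Costs}\label{sec.core}
Fix an integer $p\ge2$. Let $\Cp$ be the set of even convex functions $\Gamma:\R\to[0,\infty)$ with $\Gamma(0)=0$ and $\Gamma(\lambda z)\le\lambda^p\Gamma(z)$ for all $\lambda\ge1$. We use two properties of $\Gamma\in\Cp$.
\begin{itemize}
\item[(P1)] For any $y$, $\Gamma(y_i-y_j)^{1/p}$ is a pseudometric on $\V$. Indeed, on $(0,\infty)$ the function $\Gamma^{1/p}$ is nondecreasing and $\Gamma^{1/p}(z)/z$ is nonincreasing, so $\Gamma^{1/p}$ is subadditive.
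\item[(P2)] On $[-2a,2a]$, the Lipschitz constant of $\Gamma$ is at most $\Gamma(4a)/(2a)\le4^p\Gamma(a)/a$, by convexity.
\end{itemize}
For a symmetric matrix $X$, let
\[
\Phi_X^\Gamma(y)=\sum_{i<j}X_{ij}\Gamma(y_i-y_j).
\]
We write $X\preceq Y$ if $\Phi^\Gamma_X(y)\le\Phi_Y^\Gamma(y)$ for all $\Gamma\in\Cp$ and all $y\in\R^n$. Note that $X\le Y$ implies $X\preceq Y$. A \emph{$\tau$-product} with a matrix $N$ takes a vector $x$, and returns some vector within $\tau\|x\|$ of $Nx$.

\begin{thm}\label{thm.core}
Let $A\le J$ be an unknown weight matrix. There is a randomized polynomial-time algorithm that uses at most $T=(\e^{-1}\log(n/\eta))^C$ adaptively chosen $\tau$-products with $L_A$, where $\tau=(\e\eta/n)^C$, and with probability at least $1-\eta$ returns a weight matrix $\tilde A$ with at most $nT$ edges such that
\[
\pm(\tilde A-A)\preceq\e A+\eta J .
\]
\end{thm}

The algorithm maintains a known upper bound $H\succeq A$. It uses $H$ to split $A$ into pieces, each living inside the cells of a partition on which $H$ satisfies a Poincar\'e inequality. For such a piece, a small additive spectral error is small relative to $H$ for every cost in $\Cp$. Fitting all pieces therefore gives a better upper bound.

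Gradually improving a coarse bound is the homotopy idea used in \cite{JLM}. Splitting into well-connected pieces goes back to \cite{ST}, and sequences of non-nested partitions appear in \cite{LRW}. The difficulty here is that the edges of $A$ are never seen, so the pieces must be both defined and accessed without them.

\subsection{Partitions, Pieces and Local Errors}
For $U\subseteq\V$ and partitions $P,Q$ of $\V$, let $A[U,P]$ keep the entries of $A$ on pairs inside $U$ that are separated by $P$, and set the rest to zero. Let $A[U,P,Q]$ keep only those of these pairs that are not separated by $Q$. For a positive vector $\mu$, put
\[
\Var^\Gamma_{\mu,P}(y)=\sum_{S\in P}\min_{c\in\R}\sum_{i\in S}\mu_i\Gamma(y_i-c).
\]
A symmetric matrix $E$ with zero diagonal is \emph{$(\mu,\delta)$-small} if, with $D=\mathrm{diag}(\mu)$,
\[
|E|\one\le2\mu,\quad |E\one|\le\delta\mu,\quad\|D^{-1/2}ED^{-1/2}\|\le\delta .
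\]
The following three lemmas are proved in the appendix.

\begin{lem}\label{lem.part}
Given a weight matrix $H$ with positive off-diagonal entries, a positive vector $\mu$ and $\theta\in(0,1)$, one can sample in polynomial time a set $U$ and a partition $P$ with $\PP(i\notin U)\le\theta$ for every $i$, such that the following always hold.
\begin{itemize}
\item[i)] Every weight matrix $A\preceq H$ has $\one^TA[U,P]\one\le\frac18\one^T\mu$.
\item[ii)] For all $\Gamma\in\Cp$, $\Var^\Gamma_{\mu,P}\le\Lambda\Phi_H^\Gamma$, where $\Lambda=C\theta^{-p}\log^{2p}n$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem.fit}
Let $U,P,Q$ be known, let $F=A[U,P]$ and $B=A[U,P,Q]$, and let $\delta,\vartheta\in(0,\frac12]$. Each of the following can be done with failure probability at most $\vartheta$.
\begin{itemize}
\item[i)] One can define a symmetric matrix $\hat B$ with $|\hat B-B|\le\delta F$, such that a $2\tau$-product with $\hat B$ costs $O(\delta^{-2}\log(n/\vartheta))$ $\tau$-products with $L_A$.
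\item[ii)] Suppose a vector $\mu\ge F\one$ with entries at least $\zeta>0$ is known, and $\tau\le\zeta\delta^2/(Cn^2)$. From $(\delta^{-1}\log(n/\vartheta))^{O(1)}$ $\tau$-products with $L_A$, one can compute a weight matrix $\tilde B$ with $O(n\delta^{-3}\log n)$ edges, none separated by $Q$, such that $\tilde B-B$ is $(\mu,\delta)$-small.
\end{itemize}
\end{lem}

\begin{lem}\label{lem.local}
Let $0<\gamma\le\frac12$. If $E$ is $(\mu,\gamma^{p+3})$-small and vanishes on the pairs separated by $P$, then $|\Phi^\Gamma_E|\le C\gamma\Var^\Gamma_{\mu,P}$ for all $\Gamma\in\Cp$.
\end{lem}

\subsection{Improving an Upper Bound}
\begin{prop}\label{prop.refine}
Let $A\le J$ be a weight matrix, and let $H$ be a known weight matrix with $A\preceq H$ and $H\ge\eta J$. From at most $T=(\e^{-1}\log(n/\eta))^C$ $\tau$-products with $L_A$, where $\tau=(\e\eta/n)^C$, one can compute, with probability at least $1-\eta^3$, a weight matrix $\tilde A$ with at most $nT$ edges such that $\pm(\tilde A-A)\preceq\e H$.
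\end{prop}
\begin{proof}
Put $\zeta=\e\eta/(20n)$, $m=\lceil\log_2(n/\zeta)\rceil$ and $\theta=\e/(8m)$. Each randomized estimate is given failure probability $\vartheta=(\e\eta/n)^{C'}$. The number of estimates is polynomial in $\e^{-1}\log(n/\vartheta)$, so for a large constant $C'$ all succeed with probability at least $1-\eta^3$. We describe one pass, and then average several passes.

\emph{Step 1: partitions.} Let $U_0=\V$, let $P_0$ be the partition into singletons, and let $\mu^0=n\one\ge A\one$. For $l=1,\dots,m$, apply Lemma \ref{lem.part} to $(H,\mu^{l-1},\theta)$ to get $(U_l,P_l)$, and let $F_l=A[U_l,P_l]$. Lemma \ref{lem.fit}(i), with $Q=\{\V\}$ and $\delta=\frac12$, gives access to a matrix between $\frac12F_l$ and $\frac32F_l$. Measure its row sums to within $\zeta/4$, double them, and add $3\zeta/2$. The resulting vector $\mu^l$ satisfies
\[
F_l\one+\zeta\one\le\mu^l\le3F_l\one+2\zeta\one .
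\]
By Lemma \ref{lem.part}(i), $\one^T\mu^l\le\frac12\one^T\mu^{l-1}+2n\zeta$. Hence
\[
\one^T\mu^m\le2^{-m}n^2+4n\zeta\le\e\eta/4,
\]
and in particular $F_m\le\frac\e4H$.

\emph{Step 2: pieces.} Let $U=\bigcap_lU_l$, and let $A_U$ keep the entries of $A$ on pairs inside $U$. For $0\le l<m$, let $Q_l$ be the common refinement of $P_{l+1},\dots,P_m$, and let $B_l=A[U,P_l,Q_l]$. Every pair is separated by $P_0$. Classifying each pair by the last partition that separates it gives
\[
A_U=\sum_{l=0}^{m-1}B_l+A[U,P_m],\qquad 0\le A[U,P_m]\le\tfrac\e4H .
\]

\emph{Step 3: fitting.} Since $U\subseteq U_l$, we have $A[U,P_l]\one\le\mu^l$. Lemma \ref{lem.fit}(ii) thus gives $\tilde B_l$ such that $E_l=\tilde B_l-B_l$ is $(\mu^l,\gamma^{p+3})$-small. The matrix $E_l$ vanishes on the pairs separated by $P_{l+1}$, and $P_{l+1}$ was drawn using $\mu^l$. Lemmas \ref{lem.local} and \ref{lem.part}(ii) give
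\[
|\Phi^\Gamma_{E_l}|\le C\gamma\Var^\Gamma_{\mu^l,P_{l+1}}\le C\gamma\Lambda\Phi^\Gamma_H .
\]
Choose $\gamma$ so that $C\gamma\Lambda=\e/(4m)$. Then $Z=\sum_{l<m}\tilde B_l$ satisfies $\pm(Z-A_U)\preceq\frac\e2H$.

\emph{Step 4: averaging.} Conditionally on all earlier passes, a given pair fails to lie inside $U$ with probability at most $2m\theta=\e/4$. Run $O(\e^{-2}\log(n/\vartheta))$ passes. By the Azuma--Hoeffding inequality, with probability $1-\vartheta$ every pair lies inside $U$ in at least a fraction $1-\e/2$ of them. The average of the matrices $A_U$ then lies entrywise between $(1-\e/2)A$ and $A$. Let $\tilde A$ be the average of the matrices $Z$. Then
\[
\pm(\tilde A-A)\preceq\tfrac\e2H+\tfrac\e2A\preceq\e H.
\]

Finally, $m$, $\Lambda$ and $\gamma^{-p-3}$ are all at most $(\e^{-1}\log(n/\eta))^C$. This gives the bounds on the number of products, on their accuracy, and on the number of edges.
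\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.core}]
Let $\e'=\e/3$ and $H_0=J$. Apply Proposition \ref{prop.refine} to $H_l$, with $\e'$ in place of $\e$, to get $\tilde A_l$. Set
\[
H_{l+1}=\tilde A_l+\e'H_l+\eta J .
\]
Then $H_{l+1}\ge\eta J$ and $A\preceq H_{l+1}\preceq A+\frac12H_l+\eta J$. By induction, $H_l\preceq2A+(2^{-l}+2\eta)J$. For $l=\lceil\log_2(1/\eta)\rceil$ we obtain
\[
\pm(\tilde A_l-A)\preceq\e'(2A+3\eta J)\preceq\e A+\eta J.
\]
The failure probability is at most $(l+1)\eta^3\le\eta$.

Testing $H_l\preceq4J$ on the coordinate vectors shows that the entries of $H_l$ are at most $4n$. The offline work therefore consists of matrix arithmetic, linear programs and concave maximizations over polytopes, all with data and accuracy of polynomial bit length. It takes polynomial time \cite{GLS}.
\end{proof}

\section{Surrogates for Nonlinear Networks}\label{sec.ident}

\subsection{Identification from Set-Points}
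The link to Section \ref{sec.core} is that a set-point with only two values makes the nonlinear network act exactly as a Laplacian. For $0<t\le1$, let $L(t)$ be the Laplacian with weights $g_{ij}(t)$. Since the couplings are odd,
\begin{align}\label{eq.two}
\nabla\Phi\big(t\one_S-\tfrac t2\one\big)=L(t)\one_S\qquad\text{for all }S\subseteq\V .
\end{align}

\begin{thm}\label{thm.main}
Under Assumptions \ref{as.passive} and \ref{as.growth}, there is a randomized algorithm that solves Problem \ref{prob.main} with probability at least $1-\eta$, using at most
\[
T=\big(\kappa\,\e^{-1}\log(n/\eta)\big)^{C}
\]
adaptively chosen set-point experiments of accuracy $(\e\eta/(\kappa n))^C$. Here $C$ depends only on $q$. The surrogate has at most $nT$ edges and piecewise linear couplings. For fixed $q$, the running time is polynomial in $n$, $\kappa$, $1/\e$ and $1/\eta$.
\end{thm}
\begin{proof}
\emph{Step 1: products.} Suppose the readings have accuracy $\tau$. The experiments with $S=\emptyset$ and $S=\V$ in \eqref{eq.two} return $k_i^{-1}(\mp t/2)$ for all $i$. Subtracting these values, each further experiment gives the entries of $L(t)\one_S$ to within $2\tau$. As $L(t)\one=0$, any vector can be shifted and scaled into $[0,1]^n$, and then expanded in $O(\log(n/\tau))$ binary digits. Thus an $O(\sqrt n\,\tau)$-product with $L(t)$ costs $O(\log(n/\tau))$ experiments.

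\emph{Step 2: scales.} Let $\gamma=\e/(4\kappa(q+1))$ and $t_l=(1+\gamma)^{-l}$. Let $K$ be the least integer with $t_{K-1}\le\eta/n^2$, so that $K=O(\gamma^{-1}\log(n/\eta))$. Define weight matrices $A^l\le J$ by
\[
A^l_{ij}=g_{ij}(t_l)-g_{ij}(t_{l+1})\ \ (1\le l<K),\quad A^K_{ij}=g_{ij}(t_K).
\]
Step 1 provides products with their Laplacians. Let $\sigma$ be the odd continuous function that is $0$ on $[0,1]$, linear on $[1,1+\gamma]$, and $1$ on $[1+\gamma,\infty)$. Put
\[
\hat g_{ij}(z)=\sum_{l=1}^KA^l_{ij}\,\sigma(z/t_l),
\]
and denote the associated potentials by $\hat\Gamma_{ij}$ and $\hat\Phi$.

By telescoping, $0\le\hat g_{ij}\le g_{ij}$ on $[0,1]$. For $z\in[t_{K-1},1]$, let $l\ge1$ be the least index with $t_{l-1}\le z$. Then
\[
\hat g_{ij}(z)\ge g_{ij}(t_l)\ge g_{ij}\big(z/(1+\gamma)^2\big).
\]
Integrating, and using $g_{ij}\le1$ on $[0,t_{K-1}]$, we get for $z\in[0,1]$
\[
0\le\Gamma_{ij}(z)-\hat\Gamma_{ij}(z)\le2\gamma zg_{ij}(z)+t_{K-1}.
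\]
Assumption \ref{as.growth} implies $zg_{ij}(z)\le\kappa(q+1)\Gamma_{ij}(z)$. Therefore
\begin{align}\label{eq.disc}
|\hat\Phi-\Phi|\le\tfrac\e2\Phi+\tfrac\eta2\quad\text{on }\Y .
\end{align}

\emph{Step 3: learning each scale.} Apply Theorem \ref{thm.core} to each $A^l$ with
\[
p=2q+2,\qquad\e'=\frac{\e}{6\kappa K},\qquad\eta'=\frac{\eta}{3Kn^2},
\]
and return $\tilde g_{ij}(z)=\sum_l\tilde A^l_{ij}\sigma(z/t_l)$. These functions are odd, nondecreasing and piecewise linear. The failure probability is at most $K\eta'\le\eta$, and the stated resource bounds follow from Theorem \ref{thm.core}.

It remains to verify \eqref{eq.sur}. The function $\chi(z)=\int_0^z\sigma$ is not in $\Cp$, but it is a difference of two members. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(z)=\min\{z^q,1\}$ for $z\ge0$. For such $z$, we have $z\psi'(z)\le(q+1)\psi(z)$ and $0\le\chi'\le\psi'$. Hence both $\psi$ and $\psi+\chi$ satisfy $z\Gamma'(z)\le p\Gamma(z)$, and so lie in $\Cp$. The same holds for their dilations $\psi_l(z)=t_l\psi(z/t_l)$ and $\psi_l+\chi_l$, where $\chi_l(z)=t_l\chi(z/t_l)$.

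For $|z|\le1$ we have $\chi_l(z)\le\psi_l(z)\le1$, and Assumption \ref{as.growth} gives
\[
A^l_{ij}\psi_l(z)\le g_{ij}(t_l)\int_0^{|z|}\min\{(s/t_l)^q,1\}\,ds\le\kappa\Gamma_{ij}(z).
\]
Using the guarantee of Theorem \ref{thm.core} for $\psi_l+\chi_l$ and for $\psi_l$, and subtracting, we find that on $\Y$,
\[
\big|\Phi^{\chi_l}_{\tilde A^l-A^l}\big|\le3\e'\Phi^{\psi_l}_{A^l}+3\eta'\Phi_J^{\psi_l}\le\frac{\e\Phi+\eta}{2K}.
\]
Summing over $l$ gives $|\tilde\Phi-\hat\Phi|\le\frac\e2\Phi+\frac\eta2$. Together with \eqref{eq.disc}, this is \eqref{eq.sur}.
\end{proof}

\begin{rem}
Edges that matter locally are identified individually. Write $d_i(z)=\sum_j\Gamma_{ij}(z)=\Phi(z\one_{\{i\}})$. Since $2\Gamma_{ij}(z)=d_i(z)+d_j(z)-\Phi(z\one_{\{i,j\}})$, every surrogate satisfies $|\tilde\Gamma_{ij}-\Gamma_{ij}|\le\e(d_i+d_j)+\frac32\eta$ on $[-1,1]$.
\end{rem}

Passivity turns \eqref{eq.sur} into a bound on the prediction error. Below, $y$ and $\tilde y$ are the outputs of the same agents under the same input, coupled through $g$ and through an $(\e,\eta)$-surrogate $\tilde g$, respectively.

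\begin{cor}\label{cor.predict}
Let $\rho>0$.
\begin{itemize}
\item[i)] Suppose $k_i^{-1}(0)=0$ and $k_i^{-1}(z)-\rho z$ is nondecreasing. For any constant input $\mathrm w$ with steady-states $\mathrm y,\tilde{\mathrm y}\in\Y$,
\[
\|\mathrm y-\tilde{\mathrm y}\|^2\le\e\rho^{-2}\|\mathrm w\|^2+3\eta/\rho .
\]
\item[ii)] Suppose the agents start at an equilibrium with zero input and output, and are incrementally output-strictly passive: any two of their input-output pairs $(u,y),(u',y')$ satisfy $\int_0^t(u-u')^T(y-y')\ge\rho\int_0^t\|y-y'\|^2$. For any input $w(\cdot)$ that keeps $y$ and $\tilde y$ in $\Y$ up to time $t$,
\[
\int_0^t\|y-\tilde y\|^2\le\frac{\e}{\rho^2}\int_0^t\|w\|^2+\frac{3\eta t}{\rho}.
\]
\end{itemize}
\end{cor}
\begin{proof}
We prove (ii); the proof of (i) is the same without the integrals. The agents receive $w-\nabla\Phi(y)$ and $w-\nabla\tilde\Phi(\tilde y)$. Passivity, convexity and \eqref{eq.sur} give
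\begin{align*}
\rho\int\|y-\tilde y\|^2&\le\int\big(\nabla\tilde\Phi(\tilde y)-\nabla\Phi(y)\big)^T(y-\tilde y)\\
&\le\int\big[(\tilde\Phi-\Phi)(y)-(\tilde\Phi-\Phi)(\tilde y)\big]\\
&\le\e\int\big[\Phi(y)+\Phi(\tilde y)\big]+2\eta t.
\end{align*}
Comparing $y$ with the equilibrium, and using $\Phi(y)\le y^T\nabla\Phi(y)$, gives
\[
\int\Phi(y)\le\int\big(w^Ty-\rho\|y\|^2\big)\le\frac1{4\rho}\int\|w\|^2 .
\]
The same bound holds for $\int\tilde\Phi(\tilde y)$. Finally, $\Phi(\tilde y)\le2\tilde\Phi(\tilde y)+2\eta$ by \eqref{eq.sur}. Substituting proves the claim.
\end{proof}

\subsection{Identification from Constant Inputs}
If the slopes of the nonlinearities vary by a bounded factor, no feedback is needed, and the experiments of \cite{SZ18} suffice.

\begin{thm}\label{thm.open}
In addition to Assumption \ref{as.passive}, suppose that all $k_i^{-1}$ and $g_{ij}$ are $C^2$ on $\R$ and vanish at $0$. Suppose that for known $\kappa,W\ge1$, each of these functions $\phi$ satisfies $\sup\phi'\le\kappa\inf\phi'$ and $|\phi''|\le W$, and that $g_{ij}'\le1$ and $1/W\le(k_i^{-1})'\le W$. Then an $(\e,\eta)$-surrogate can be found in polynomial time, with probability at least $1-\eta$, from $(\kappa\e^{-1}\log(nW/\eta))^{O(1)}$ adaptively chosen constant-input experiments of accuracy $(\e\eta/(\kappa nW))^{O(1)}$.
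\end{thm}
\begin{proof}
Assumption \ref{as.growth} holds with $q=1$, so it suffices to simulate the set-point experiments of Theorem \ref{thm.main}. By strong monotonicity, \eqref{eq.ss} has a unique solution $\mathrm y=Y(\mathrm w)$. The network converges to it, by the storage function of Proposition \ref{prop.pi} without the term in $v$. Write $N\approx_cN'$ if $N'/c\le N\le cN'$ in the sense of quadratic forms. Let $M$ be the Jacobian of the left side of \eqref{eq.ss} at $0$. Its eigenvalues lie in $[1/W,W+n]$, and $\nabla Y\approx_\kappa M^{-1}$ everywhere.

\emph{Inversion.} Let $Z$ be a map with symmetric Jacobian $\nabla Z\approx_cN^{-1}$, where $N$ is known and positive definite. The iteration
\begin{align}\label{eq.rich}
\mathrm w\leftarrow\mathrm w+c^{-1}N(\mathrm r-Z(\mathrm w))
\end{align}
contracts toward $Z^{-1}(\mathrm r)$ by the factor $1-c^{-2}$ in the norm $\|N^{-1/2}\cdot\|$. This is because the eigenvalues of $c^{-1}N^{1/2}(\nabla Z)N^{1/2}$ lie in $[c^{-2},1]$. Errors of norm $\tau$ in evaluating $Z$ change the result by at most $c\|N\|\tau$. So inverse-polynomial accuracy takes $c^2$ times a logarithmic number of evaluations. It remains to find $N\approx_4M$, for then \eqref{eq.rich} with $Z=Y$ and $c=4\kappa$ simulates a set-point experiment.

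\emph{Finding $N$.} This is a linear problem of the type solved in \cite{JLM}. We derive it from Theorem \ref{thm.core} to allow for reading errors. For a unit vector $x$, Taylor's theorem gives $\|Y(sx)/s-M^{-1}x\|\le s\,(nW)^{O(1)}$. Taking $s$ inverse-polynomial, one experiment gives a product with $M^{-1}$ to any prescribed inverse-polynomial accuracy. For $0<\lambda\le W$, let
\[
M_\lambda=(M^{-1}+\lambda I)^{-1}=\lambda^{-1}\big(I-(I+\lambda M)^{-1}\big).
\]
The matrix $I+\lambda M$ has nonpositive off-diagonal entries and row sums at least $1$, so its inverse is nonnegative with row sums at most $1$. Hence $M_\lambda$ is a Laplacian on $n+1$ vertices with one row and column deleted. Its eigenvalues lie in $[1/(2W),W+n]$, and its weights are at most $W+n$. A product with this Laplacian reduces to a product with $M_\lambda$. Given such products, Theorem \ref{thm.core} with $\Gamma(z)=z^2$, applied to the rescaled weights with relative error $\frac14$ and a small enough inverse-polynomial additive error, yields $N_\lambda\approx_2M_\lambda$.

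We may start from $N_W=I/W$. Given $N_\lambda$, we have $N_\lambda\approx_4M_{\lambda/2}$. Thus \eqref{eq.rich} with $Z=M^{-1}+\frac\lambda2I$ supplies products with $M_{\lambda/2}$, and we obtain $N_{\lambda/2}$. After $O(\log(nW))$ halvings we have $\lambda\le1/(W+n)$, so $M_\lambda\approx_2M$ and $N_\lambda\approx_4M$. We allot failure probability $\eta/2$ to these steps, and $\eta/2$ to Theorem \ref{thm.main}.
\end{proof}

\subsection{Necessity of the Growth Condition}
Consider now connected unweighted graphs with identical known agents. Every edge carries the same known coupling $g$, with $g(z)>0$ for $z>0$ and with potential $\Gamma$. A \emph{global model} is any function $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le\frac12\Phi$ on all of $\R^n$.

\begin{thm}\label{thm.dich}
In this setting, let $c_g=\sup_{z>0}\Gamma(2z)/\Gamma(z)$.
\begin{itemize}
\item[i)] If $c_g<\infty$, a global model can be found with probability at least $1-1/n$ from $(\log n)^{O(1)}$ set-point experiments with $O(\log n)$-bit readings. The constants depend on $g$.
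\item[ii)] If $c_g=\infty$, any algorithm that finds a global model with probability at least $\frac12$ for every connected graph, from $T$ experiments of any kind that each return $n$ readings of $b$ bits, has $Tnb\ge\binom{n-1}2-1$.
\end{itemize}
\end{thm}
\begin{proof}
(i) We have $zg(z)\le\Gamma(2z)\le c_g\Gamma(z)$, so $\Gamma\in\Cp$ for $p=\lceil c_g\rceil$. Equation \eqref{eq.two} with $t=1$ gives products with the Laplacian of the graph. Any two vertices are joined by a path, so (P1) gives $\Gamma(y_i-y_j)\le n^p\Phi(y)$, and hence $\Phi_J^\Gamma\le n^{p+2}\Phi$. Apply Theorem \ref{thm.core} with $\e=\frac14$ and $\eta=\frac14n^{-p-2}$.

(ii) Choose $z$ with $\Gamma(2z)>6n\Gamma(z)$, and let $y=z(\one_{\{i\}}-\one_{\{j\}})$. If $\{i,j\}$ is an edge, then $\tilde\Phi(y)\ge\frac12\Gamma(2z)$. Otherwise, $\tilde\Phi(y)\le3n\Gamma(z)<\frac12\Gamma(2z)$. So a global model determines the graph. Draw the graph uniformly from the $2^{\binom{n-1}2}$ graphs in which vertex $1$ is adjacent to all others. For each value of its random bits, the algorithm has at most $2^{Tnb}$ possible outputs. It therefore succeeds with probability at most $2^{Tnb-\binom{n-1}2}$.
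\end{proof}

For instance, $\tanh z$ and $z^3$ fall under (i). The coupling $\sinh z$ falls under (ii), although Theorem \ref{thm.main} applies to it, after scaling, on any bounded range.

\section{Case Study: Neural Network}\label{sec.case}
The neurons considered in \cite{SZ18} have $f_i(x)=-x/\tau_i$ with $0<\tau_i\le1$, and $h_i=\tanh$. There they are coupled linearly, with a common known gain. Suppose instead that each pair is coupled by
\[
g_{ij}(z)=a_{ij}z+b_{ij}z^3+c_{ij}\tanh(s_{ij}z),
\]
where the $4\binom n2$ parameters are unknown and nonnegative, and $a_{ij}+b_{ij}+c_{ij}\le1$. The function $g_{ij}(z)/z^3$ is nonincreasing for $z>0$. Assumption \ref{as.growth} thus holds with $q=3$ and $\kappa=1$, however steep the saturations are.

The functions $k_i^{-1}=\tau_i^{-1}\mathrm{artanh}$ have slope at least $1$. By examining the largest and smallest coordinates in \eqref{eq.ss}, an input with $|\mathrm w_i|\le\frac12$ gives steady-states in $[-\frac12,\frac12]^n$, for both the network and its surrogate. Take $\eta=n^{-10}$. Theorem \ref{thm.main} and Corollary \ref{cor.predict}(i) show that after $(\e^{-1}\log n)^{O(1)}$ set-point experiments, with probability at least $1-n^{-10}$,
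\[
\|\mathrm y-\tilde{\mathrm y}\|^2\le\e\|\mathrm w\|^2+3n^{-10}
\]
for all such inputs simultaneously. For fixed $\e$ and large $n$, the number of readings is a vanishing fraction of the number of unknown parameters.

\section{Conclusion}
For odd monotone couplings of polynomial growth, the coupling potential of an arbitrary network can be learned on a bounded range, to nearly multiplicative accuracy, from polylogarithmically many set-point experiments. Finding the graph at the same precision takes a nearly linear number. The bounds are asymptotic: the proof gives an exponent of order $q^2$, and we do not claim that the algorithm is competitive at moderate $n$. We leave open the optimal exponent, and whether constant inputs suffice without a bound on the slope ratios.

\begin{thebibliography}{99}
\bibitem{SZ18} M. Sharf and D. Zelazo, ``Network identification: A passivity and network optimization approach,'' arXiv:1807.06841, 2018.
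\bibitem{BZA} M. B\"urger, D. Zelazo, and F. Allg\"ower, ``Duality and network theory in passivity-based cooperative control,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{SZ19} M. Sharf and D. Zelazo, ``Network identification for diffusively-coupled systems with minimal time complexity,'' arXiv:1903.04923, 2019.
\bibitem{Timme} M. Timme, ``Revealing network connectivity from response dynamics,'' \emph{Phys. Rev. Lett.}, vol. 98, 224101, 2007.
\bibitem{VH} R. Vizuete and J. M. Hendrickx, ``Nonlinear network identifiability with full excitations,'' arXiv:2405.07636, 2024.
\bibitem{VaH} M. Vanelli and J. M. Hendrickx, ``Local identifiability of networks with nonlinear node dynamics,'' arXiv:2412.08472, 2024.
\bibitem{JLM} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, ``Structured semidefinite programming for recovering structured preconditioners,'' arXiv:2310.18265, 2023.
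\bibitem{Amsel} N. Amsel \emph{et al.}, ``Query efficient structured matrix learning,'' arXiv:2507.19290, 2025.
\bibitem{ST} D. A. Spielman and S.-H. Teng, ``Spectral sparsification of graphs,'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{ABKS} D. Adil, B. Bullins, R. Kyng, and S. Sachdeva, ``Almost-linear-time weighted $\ell_p$-norm solvers in slightly dense graphs via sparsification,'' arXiv:2102.06977, 2021.
\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, ``Sparsifying generalized linear models,'' arXiv:2311.18145, 2023.
\bibitem{LRW} J. Li, S. Rao, and D. Wang, ``Congestion-approximators from the bottom up,'' in \emph{Proc. SODA}, 2025.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HRG} B. Haeupler, H. R\"acke, and M. Ghaffari, ``Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality,'' in \emph{Proc. STOC}, 2022.
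\bibitem{CKR} G. C\u{a}linescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' \emph{SIAM J. Comput.}, vol. 34, 2005.
\bibitem{FW} M. Frank and P. Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol. 3, 1956.
\bibitem{BCL} K. Ball, E. A. Carlen, and E. H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol. 115, 1994.
\bibitem{Ach} D. Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. System Sci.}, vol. 66, 2003.
\end{thebibliography}

\appendix
We prove Lemmas \ref{lem.part}, \ref{lem.fit} and \ref{lem.local}, in this order. The first proof uses exponential weights in the spirit of \cite{HRG}, and the random partition of \cite{CKR}.

\begin{proof}[Proof of Lemma \ref{lem.part}]
Put $\ell=1+\log n$, $\beta=\theta/(8\ell)$, $\lambda=32\ell\beta^{-p}$ and $\bar\mu=\one^T\mu$. On the cone of pseudometrics on $\V$, consider the concave function
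\[
\Psi(d)=-\sum_i\mu_i\log\sum_je^{-d_{ij}}-\lambda\sum_{i<j}H_{ij}d_{ij}^p .
\]
The inner sum includes $j=i$, so the first term is nonpositive. Also $\Psi(0)=-\bar\mu\log n$. Let $d$ maximize $\Psi$ up to the additive error $\xi=\min\{\bar\mu,\lambda\min_{i\neq j}H_{ij}\}$. Then $\Psi(d)\ge-\ell\bar\mu$, so
\begin{align}\label{eq.budget}
\lambda\sum_{i<j}H_{ij}d_{ij}^p\le\ell\bar\mu .
\end{align}
This bound also confines the search for $d$ to a bounded polytope.

\emph{The partition.} Draw $R$ uniformly from $[\frac14,\frac12]$ and, independently, a uniformly random ordering of $\V$. Assign each vertex to the first vertex within distance $R$ of it. This defines $P$, and its cells have diameter at most $1$. Let $a_i\in[0,\infty]$ be the distance from $i$ to the complement of its cell, and let $U=\{i:a_i>\beta\}$.

Fix $i$, and let $v$ be the first vertex with $d_{vi}\le R+\beta$. If $d_{vi}\le R-\beta$, then every vertex within $\beta$ of $i$ is assigned to $v$, so $i\in U$. Now list the vertices by their distance from $i$. If $i\notin U$ and $v$ is the $j$-th on this list, then $|R-d_{vi}|\le\beta$, and $v$ is first in the random order among the first $j$ on the list. This has probability at most $8\beta/j$. Summing over $j$ gives $\PP(i\notin U)\le8\beta\ell=\theta$.

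\emph{Proof of (i).} Give the cells independent uniform signs, and let $y_i$ be $\min\{1,a_i/\beta\}$ times the sign of the cell of $i$. Within a cell $|a_i-a_j|\le d_{ij}$, unless $P=\{\V\}$ and $y$ is constant. Across cells, $a_i,a_j\le d_{ij}$. So $|y_i-y_j|\le2d_{ij}/\beta$ in all cases. A pair inside $U$ that is separated by $P$ has $|y_i-y_j|=2$ with probability $\frac12$. Using $A\preceq H$ with $\Gamma(z)=|z|^p$, taking expectations, and applying \eqref{eq.budget},
\[
2^{p-1}\sum_{i<j}A[U,P]_{ij}\le\Big(\frac2\beta\Big)^p\frac{\ell\bar\mu}\lambda=\frac{2^p\bar\mu}{32}.
\]
This is (i).

\emph{Proof of (ii).} Fix $\Gamma$ and $y$, and let $G_{ij}=\Gamma(y_i-y_j)$. If $G=0$ there is nothing to prove. Otherwise, rescale $\Gamma$ so that $\max G_{ij}=1$. Then $\xi\le\lambda\Phi_H^\Gamma(y)$. By (P1) and Minkowski's inequality, $d'_{ij}=(d_{ij}^p+G_{ij})^{1/p}$ is a pseudometric. The increments $x_{ij}=d'_{ij}-d_{ij}$ satisfy
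\[
\frac{G_{ij}}{p(d_{ij}+1)^{p-1}}\le x_{ij}\le1 .
\]
Let $\pi_{ij}=e^{-d_{ij}}/\sum_{j'}e^{-d_{ij'}}$. Using $-\log u\ge1-u$, and $1-e^{-x}\ge x/2$ on $[0,1]$,
\begin{align*}
\xi&\ge\Psi(d')-\Psi(d)\\
&=-\sum_i\mu_i\log\sum_j\pi_{ij}e^{-x_{ij}}-\lambda\Phi_H^\Gamma(y)\\
&\ge\tfrac12\sum_{i,j}\mu_i\pi_{ij}x_{ij}-\lambda\Phi_H^\Gamma(y).
\end{align*}
Hence $\sum_{i,j}\mu_i\pi_{ij}x_{ij}\le4\lambda\Phi_H^\Gamma(y)$.

Take a cell $S$ and a vertex $v\in S$, and let $N_v=\{j:d_{vj}\le\log(2n)\}$. Since $\pi_{vj}\le e^{-d_{vj}}$, we have $\sum_{j\in N_v}\pi_{vj}\ge\frac12$. For $i\in S$ and $j\in N_v$, the bound $d_{iv}\le1$ gives $\pi_{ij}\ge e^{-2}\pi_{vj}$ and $d_{ij}+1\le3\ell$. Therefore
\[
\sum_{i\in S}\sum_j\mu_i\pi_{ij}x_{ij}\ge\frac{\min_j\sum_{i\in S}\mu_i\Gamma(y_i-y_j)}{2e^2p(3\ell)^{p-1}} .
\]
Summing over the cells proves (ii), with the constant $8e^2p(3\ell)^{p-1}\lambda\le C\theta^{-p}\log^{2p}n$.
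\end{proof}

The second proof runs the Frank--Wolfe method \cite{FW} in a Schatten norm, with a sketched gradient.

\begin{proof}[Proof of Lemma \ref{lem.fit}]
(i) Let $S$ be a diagonal matrix carrying an independent uniform sign on each cell of $P$. Let $S'$ be an independent matrix of the same kind for $Q$, with its entries outside $U$ set to zero. The matrix $S'(SL_AS-L_A)S'$ has zero diagonal and off-diagonal entries
\[
A_{ij}\,S'_{ii}S'_{jj}\,(1-S_{ii}S_{jj}).
\]
These have mean $B_{ij}$ and absolute value at most $2F_{ij}$. A product with this matrix costs two products with $L_A$. Let $\hat B$ be the average of $O(\delta^{-2}\log(n/\vartheta))$ independent copies, and apply Hoeffding's inequality.

(ii) We prove $(\mu,10\delta)$-smallness, which suffices after rescaling $\delta$. The failure probability is split evenly among the random steps. Write $X^\circ=D^{-1/2}XD^{-1/2}$. Any weight matrix with $X\one\le\mu$ has $\|X^\circ\|\le1$, since $X^\circ$ is symmetric and similar to the substochastic matrix $D^{-1}X$. The matrix $\hat B$ from (i) therefore satisfies $\|\hat B^\circ-B^\circ\|\le\delta$. We have $\tau'$-products with $\hat B^\circ$, where $\tau'=2\tau/\zeta$.

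One product with $\hat B$ gives a vector $b$ with $|b-B\one|\le2\delta\mu$. Let $\mathcal K$ be the polytope of weight matrices $X$ that vanish on the pairs separated by $Q$ and satisfy
\[
b-2\delta\mu\le X\one\le\min\{\mu,\,b+2\delta\mu\}.
\]
Then $B\in\mathcal K$. Every $X\in\mathcal K$ has $|X-B|\one\le2\mu$ and $|(X-B)\one|\le4\delta\mu$. Apart from nonnegativity, only $n$ linear forms are constrained, so each vertex of $\mathcal K$ has at most $n$ edges. It remains to find a short convex combination $X$ of vertices with $\|\hat B^\circ-X^\circ\|\le9\delta$.

Let $s=\lceil\log n\rceil+1$ and $r=2s$, and let $\|\cdot\|_r$ be the Schatten $r$-norm. As $n^{1/r}\le2$, we have $\|\cdot\|\le\|\cdot\|_r\le2\|\cdot\|$. For symmetric $\Delta\ne0$ and $Z$, with $\omega=\|\Delta\|_r$,
\begin{align}\label{eq.smooth}
\|\Delta+Z\|_r^2\le\omega^2+2\omega^{2-r}\langle\Delta^{r-1},Z\rangle+r\|Z\|_r^2 .
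\end{align}
This is the smoothness of the Schatten norm \cite{BCL}. Indeed, H\"older's inequality shows that $\varphi(t)=\mathrm{tr}(\Delta+tZ)^r$ has $\varphi''\le r(r-1)\varphi^{1-2/r}\|Z\|_r^2$, whence $(\varphi^{2/r})''\le2r\|Z\|_r^2$.

Start with any vertex $X$ of $\mathcal K$. In each iteration, let $\Delta=\hat B^\circ-X^\circ$ and $\omega=\|\Delta\|_r\le6$. Let $G$ be the average of $(\Delta^s\xi)(\Delta^{s-1}\xi)^T$ over $O(\delta^{-2}\log(n/(\delta\vartheta)))$ fresh uniform vectors $\xi\in\{\pm1\}^n$. Let $a$ and $a'$ be the vectors of row norms of $\Delta^s$ and $\Delta^{s-1}$. By the Johnson--Lindenstrauss lemma \cite{Ach} and polarization, with the required probability,
\[
|G_{ij}-(\Delta^{r-1})_{ij}|\le\delta a_ia'_j\quad\text{for all }i,j .
\]
We have $\|a\|=\omega^s$ and $\|a'\|\le n^{1/r}\omega^{s-1}$. Every $Y\in\mathcal K$ is nonnegative, so
\[
|\langle Y^\circ,G-\Delta^{r-1}\rangle|\le\delta\,a^TY^\circ a'\le2\delta\omega^{r-1}.
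\]

Suppose first that $\omega\ge\delta$. By induction on $j$, computing $\Delta^j\xi$ with $\tau'$-products incurs an error of at most $\sqrt n((\omega+\tau')^j-\omega^j)$. The computed matrix $\hat G$ thus differs from $G$, in the nuclear norm, by at most
\[
n\big((\omega+\tau')^{r-1}-\omega^{r-1}\big)\le\delta\omega^{r-1},
\]
because $\tau'\le\delta^2/(2rn)$. So $|\langle Y^\circ,\hat G-\Delta^{r-1}\rangle|\le3\delta\omega^{r-1}$ on $\mathcal K$. The algorithm picks a vertex $Y$ of $\mathcal K$ that maximizes $\langle Y^\circ,\hat G\rangle$. Comparing it with $B\in\mathcal K$, and using H\"older's inequality with $\|\hat B^\circ-B^\circ\|_r\le2\delta$,
\begin{align*}
\langle\Delta^{r-1},Y^\circ-X^\circ\rangle&\ge\langle\Delta^{r-1},B^\circ-X^\circ\rangle-6\delta\omega^{r-1}\\
&\ge\omega^r-8\delta\omega^{r-1}.
\end{align*}
The algorithm then replaces $X$ by $X+\alpha(Y-X)$, where $\alpha=\delta^2/r$. As $\|Y^\circ-X^\circ\|_r\le4$, inequality \eqref{eq.smooth} gives
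\begin{align*}
\omega_{\rm new}^2&\le\omega^2-2\alpha(\omega^2-8\delta\omega)+16r\alpha^2\\
&\le(1-\alpha)\omega^2+80\alpha\delta^2 .
\end{align*}

If instead $\omega<\delta$, then $\omega_{\rm new}\le\delta+4\alpha\le2\delta$, whichever vertex is picked. In both cases, $\max\{\omega^2-80\delta^2,0\}$ shrinks by the factor $1-\alpha$. After $O(\alpha^{-1}\log(1/\delta))=O(\delta^{-3}\log n)$ iterations we have $\omega\le9\delta$, and we return $\tilde B=X$. Each iteration adds at most $n$ edges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.local}]
The matrix $E$ is block diagonal, and each block is small with respect to the restriction of $\mu$. Since $\Phi_E^\Gamma$ is invariant under translating $y$ on a cell, it suffices to treat a single cell, and to bound $|\Phi_E^\Gamma(y)|$ by $C\gamma\mathcal V$, where $\mathcal V=\sum_i\mu_i\Gamma(y_i)$. Let $\delta=\gamma^{p+3}$.

Round each nonzero $y_i$ toward zero to the nearest number of the form $\pm(1+\gamma)^j$ with $j\in\mathbb Z$. By (P2), $\Gamma(y_i-y_j)$ changes by at most $C\gamma(\Gamma(y_i)+\Gamma(y_j))$. As $|E|\one\le2\mu$, the value $\Phi_E^\Gamma(y)$ changes by at most $C\gamma\mathcal V$, and $\mathcal V$ does not increase. We may thus assume that $y$ is rounded. Write
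\[
\Gamma(a-b)=\Gamma(a)+\Gamma(b)+\Theta(a,b).
\]
The first two terms contribute $\sum_i(E\one)_i\Gamma(y_i)$, which is at most $\delta\mathcal V$ in absolute value.

If $|b|\le\gamma|a|$, then (P2) gives $|\Theta(a,b)|\le C\gamma\Gamma(a)$, and symmetrically when $|a|\le\gamma|b|$. Using $|E|\one\le2\mu$ again, these pairs contribute at most $C\gamma\mathcal V$.

For the remaining values, $\gamma<|b/a|<1/\gamma$, and so
\begin{align*}
|\Theta(a,b)|&\le2^p\max\{\Gamma(a),\Gamma(b)\}\\
&\le2^p\gamma^{-p}\min\{\Gamma(a),\Gamma(b)\}.
\end{align*}
Let $S_a=\{i:y_i=a\}$ and $m_a=\sum_{i\in S_a}\mu_i$. The spectral bound on $E$ gives
\[
|\one_{S_a}^TE\one_{S_b}|\le\delta\sqrt{m_am_b}\le\delta(m_a+m_b).
\]
The values $(a,b)$ therefore contribute at most $2^p\gamma^{-p}\delta\,(m_a\Gamma(a)+m_b\Gamma(b))$. Each rounded value $a$ has $O(\gamma^{-1}\log(1/\gamma))=O(\gamma^{-2})$ such partners $b$. Since $\sum_am_a\Gamma(a)=\mathcal V$, the total is at most $C\delta\gamma^{-p-2}\mathcal V=C\gamma\mathcal V$.
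\end{proof}

\end{document}
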